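# The Exact Price of Interpretability in Model Drift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a deployed model changes when its data change. Noticing a change of size $\varepsilon$ takes $O(1/\varepsilon^2)$ samples. We determine how many samples it takes to say which features are responsible. An explanation must meet two demands: (i) except with probability $\alpha$, it names only features that drifted, and (ii) the unnamed features, acting jointly in any context, account for at most $\varepsilon$ of the drift. If at most $t$ of the $d$ features drifted, the minimax window size over all models and all losses in $[0,1]$ is
$$(2\pi+o(1))\,\frac{t\ln(t/\alpha)}{\varepsilon^2}\qquad(t\to\infty,\ \varepsilon\to0),$$
with no dependence on $d$. The optimal procedure uses Shapley values to divide the evidence for drift among the features. The constant comes from a sharp inequality that we prove: the squared Shapley values of a $[0,1]$-valued game sum to at most $\pi/2$. We also show that naming even one drifted feature can cost nearly $t$ times more samples than detecting the drift.

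## 1 Introduction

A predictor is fitted once and then used on data whose law keeps moving. When its risk changes, its operator wants to know that this happened and which inputs are involved. The first question is a comparison of two means. The second decides what gets repaired, and much less is known about it.

Panda et al. [1] gave the second question a precise form. They evaluate the risk with each subset of the features masked, and ask whether a feature's effect on this risk differs, in some context, between the old and new distributions. Their detector, TRIPODD, tests each feature by maximizing over contexts. They prove that its statistic diverges under a fixed alternative.

Their work leaves three matters open. First, its thresholds simulate equal distributions, whereas an innocent feature must be cleared while other features drift. Second, it leaves drift carried jointly by a group of features to future work. Third, its experiments show no trade-off between detection and interpretability, without a theory of whether one exists.

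**Table 1:** Worst-case window sizes at constant power.

| Method | Names features | Finite-sample control of false flags | Window size |
|---|---|---|---|
| Comparing two risks | × | – | $O(1/\varepsilon^2)$, detection only |
| TRIPODD [1] | ✓ | not shown | $\Omega(d^3/\varepsilon^2)$ when $t=d$ |
| SPADE (this paper) | ✓ | ✓ | $(2\pi+o(1))\,t\ln(t/\alpha)/\varepsilon^2$, optimal |

We settle all three in the two-window setting of [1]. Our procedure, ShaPley Allocation of Drift Evidence (SPADE), looks for drift that the flagged features do not yet explain and shares the evidence among the remaining features. Our contributions are as follows.

- We find the minimax window size for explaining a drift, including its leading constant (Theorem 5.2). This is our main result.
- We prove a sharp, dimension-free bound on the norm of the Shapley vector (Theorem 4.2).
- We control false flags in finite samples with no Bonferroni factor of $d$ (Theorem 4.3).
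- We show that detection and interpretation do trade off (Theorem 5.1), and that TRIPODD can need nearly $d^2$ times the optimal window (Proposition 5.3).

## 2 Related Work

**Drift Detection Methods:** DDM [2], ADWIN [3] and the risk tracker of Podkopaev and Ramdas [4] monitor a scalar error. They do not name features.

**Interpretability in Drift Detection:** Kulinski et al. [5] localize covariate shift without reference to a model. Lundberg et al. [6] monitor a model by plotting Shapley values of its per-sample loss, and our statistic builds on that idea. Zhang et al. [7] attribute a change in performance to shifts in individual distributions. Singh et al. [8] give asymptotically valid tests of different drift hypotheses, and note that type-I error control had not been shown for TRIPODD. Teneggi and Sulam [9] test importance by betting, under conditional independence nulls. To our knowledge, no earlier work determines the order of the sample size studied here.

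**Tools:** Owen's integral formula [11] for the Shapley value [10], combined with Cauchy–Schwarz, gives Theorem 4.2 with $\pi^2/4$ in place of $\pi/2$. A dimension-free bound of this kind is used in [13] to estimate feature importance, and the associated weights appear in the estimator of Li and Yu [12]. Our proof of the sharp constant starts from the Fourier formula used by Haagerup [14] and compares level sets in the spirit of Nazarov and Podkorytov [15]. We also use testing by betting [16] and exponential weights [17]. Finding a new relevant variable from two inputs that agree on the known ones is standard in junta testing [18].

## 3 Background and Preliminaries

**Notations.** Write $[d]=\{1,\dots,d\}$. For $\boldsymbol x\in\mathbb R^d$, the vector $\boldsymbol x\odot S$ keeps the coordinates in $S$ and sets the others to zero. An *instance* consists of a fixed model $h$, a loss $L$ with values in $[0,1]$, and distributions $p,q$ of $(\boldsymbol x,y)$. We observe two independent windows of $n$ i.i.d. samples, one from $p$ and one from $q$.

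A *game* is a real function on the subsets of $[d]$. Each sample defines the game $S\mapsto L(h(\boldsymbol x\odot S),y)$. We denote these games by $\ell_1,\dots,\ell_n$ for $p$ and $\ell'_1,\dots,\ell'_n$ for $q$. Their means are the subset-specific risks $\mathcal R_p^S(h)$ and $\mathcal R_q^S(h)$. The *drift* is the game
$$g(S)=\mathcal R_q^S(h)-\mathcal R_p^S(h).$$

The Shapley value $\phi_k(v)$ is the mean of $v(S\cup\{k\})-v(S)$, where $S$ is the set of predecessors of $k$ in a uniformly random order. It is linear in $v$ and *efficient*: $\sum_k\phi_k(v)=v([d])-v(\emptyset)$. It vanishes when $k$ is a *dummy*, meaning that $v(S\cup\{k\})=v(S)$ for all $S$. Norms are Euclidean.

**Definition 3.1 (Drifted Features).** $T$ is the set of features that are not dummies of $g$.

These are exactly the features for which the null hypothesis of [1] is false. Note that $g(S)=g(S\cap T)$.

**Definition 3.2 (Residual Drift).** For $A\subseteq[d]$,
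$$\operatorname{res}(A)=\max\{g(S')-g(S):\ S\cap A=S'\cap A\}.$$

The residual is nonincreasing in $A$ and vanishes at $T$. TRIPODD's population statistic for feature $k$ is $d^k(h)=\operatorname{res}([d]\setminus\{k\})$. If $\operatorname{res}(A)\le\varepsilon$, then $A$ contains every $k$ with $d^k(h)>\varepsilon$, and no group outside $A$ has a joint effect above $\varepsilon$. Moreover, masking $A$ brings the change in risk to within $\varepsilon$ of $g(\emptyset)$, which reflects only the shift in labels.

**Definition 3.3 (Optimal Window Size).** A procedure may be randomized, knows $h$, $L$ and the parameters, and outputs $\widehat T\subseteq[d]$. It *succeeds* on an instance if
$$\mathbb P(\widehat T\not\subseteq T)\le\alpha\qquad\text{and}\qquad\mathbb P(\operatorname{res}(\widehat T)>\varepsilon)\le\beta .$$
Let $n^*(d,t,\varepsilon,\alpha,\beta)$ be the least $n$ for which some procedure succeeds on every instance with $|T|\le t$. Throughout, $t\ge1$ and $\alpha,\beta\in(0,1/4]$.

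## 4 SPADE: Methodology

We first explain how evidence is divided among features, then give the algorithm and its guarantees. Proofs are in the Appendix.

### 4.1 Hypothesis Testing Framework

**Definition 4.1 (Contrast).** A contrast is a pair $c=(U,D)$ of subsets of $[d]$. For a game $v$ and a set $A$ of flagged features, put
$$v^{c,A}(S)=v\big(U\,\triangle\,((S\cap D)\setminus A)\big),\qquad \Delta_{c,A}(v)=v^{c,A}([d])-v^{c,A}(\emptyset),$$
where $\triangle$ is symmetric difference.

A contrast starts from the mask $U$ and toggles the unflagged features of $D$. Thus $\operatorname{res}(A)=\max_c\Delta_{c,A}(g)$.

The Shapley values of $(\ell_i'-\ell_i)^{c,A}$ add up to an unbiased estimate of $\Delta_{c,A}(g)$, and the share of each feature outside $T$ has mean zero. The next theorem bounds the total noise in all the shares, however many features there are.

**Theorem 4.2 (Sharp Shapley Inequality).** *For every $d$ and every game $v$ with values in $[0,1]$,*
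$$\sum_{k=1}^d\phi_k(v)^2\le\frac\pi2 .$$
*No smaller constant holds for all $d$.*

### 4.2 Methodology

Each feature holds a wealth $W_k$ and bets the same fraction of it on its own share. A feature is flagged when its wealth reaches a threshold. Exponential weights over a finite list $\mathcal C$ of contrasts steer the bets toward unexplained drift.

Put $K=t\ln4$ if $\mathcal C$ is the list of all contrasts, and $K=\ln|\mathcal C|$ otherwise. Let $b$ be the positive root of $e^b=8+8tb/\alpha$, so that $b=\ln(t/\alpha)+\ln\ln(t/\alpha)+O(1)$. Set
$$\theta=\sqrt{\frac{2tb}{\pi n}},\qquad\lambda=\frac{\theta}{1+\theta},\qquad\eta=\sqrt{\frac{2K+\ln(2/\beta)}{10n}}.$$

**Algorithm 1 (SPADE).** Start with $A_0=\emptyset$, all $W_k=1$, and $w_1$ uniform on $\mathcal C$. For $i=1,\dots,n$:

1. Compute $X_i=\sum_c w_i(c)\,\phi\big(\ell_i^{\,c,A_{i-1}}\big)$. Compute $X_i'$ from $\ell_i'$ in the same way.
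2. Update $W_k\leftarrow W_k(1+\lambda X'_{i,k})(1-\lambda X_{i,k})$ for every $k$.
3. Set $A_i=\{k:W_k\ge e^b/4\}$.
4. Set $r_i(c)=\Delta_{c,A_{i-1}}(\ell_i'-\ell_i)$ and $w_{i+1}(c)\propto w_i(c)e^{\eta r_i(c)}$.

Return $\widehat T=A_n$.

A flagged feature is a dummy in every later game, so its wealth is frozen and it stays flagged.

**Efficient Treatment of Subsets.** The *sampled* version of SPADE makes two changes. The list $\mathcal C$ consists of $\lceil4^t(t\ln4+\ln(1/\beta))\rceil$ independent uniform contrasts. Each of $X_i,X_i'$ is replaced by an average of $R=\lceil db/\beta\rceil$ vectors of marginal contributions, each using a fresh $c\sim w_i$ and a fresh random order.

### 4.3 Guarantees of Test Statistic

**Theorem 4.3 (False Flags).** *For every $n$, every list $\mathcal C$ and every instance, including those with $|T|>t$, we have $\mathbb E|\widehat T\setminus T|\le\alpha$.*

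**Theorem 4.4 (Test Power).** *Suppose $|T|\le t$, and put*
$$\varepsilon_n=\sqrt{\frac{2\pi tb}{n}}+\frac{tb}{n}+\sqrt{\frac{4\pi t\ln(2/\beta)}{n}}+\sqrt{\frac{40(2K+\ln(2/\beta))}{n}} .$$
*With probability at least $1-\beta$, every $c\in\mathcal C$ satisfies $\frac1n\sum_{i}\Delta_{c,A_{i-1}}(g)\le\varepsilon_n$. If $\mathcal C$ lists all contrasts, then $\operatorname{res}(\widehat T)\le\varepsilon_n$ on this event.*

**Proposition 4.5 (Sampling).** *The sampled version satisfies $\mathbb E|\widehat T\setminus T|\le2\alpha$. If $|T|\le t$, it has $\operatorname{res}(\widehat T)\le\varepsilon_n+O(\sqrt{t/n})$ with probability at least $1-4\beta$.*

## 5 Lower Bounds and Results

We consider two tasks: raising an alarm by naming a feature, and explaining the whole drift.

### 5.1 Model Drift Detection

Comparing empirical risks detects $g([d])\ge\varepsilon$ with $O(1/\varepsilon^2)$ samples. A detector that must name a drifted feature can need almost $t$ times as many.

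**Theorem 5.1 (Cost of One Flag).** *There is an absolute constant $c_0>0$ with the following property. Let $t\le d$ and $0<\varepsilon\le c_0/\ln(2t)$, and consider instances with $|T|\le t$. Suppose a procedure has $\mathbb P(\widehat T\not\subseteq T)\le1/4$ on all of them. Suppose also that $\mathbb P(\widehat T\ne\emptyset)\ge3/4$ whenever both $g([d])$ and $g([d])-g(\emptyset)$ are at least $\varepsilon$. Then*
$$n\ge \frac{c_0\,t}{\varepsilon^2\ln(2t)} .$$

### 5.2 Model Drift Interpretability

**Theorem 5.2 (Price of Interpretability).** *Fix $\beta\in(0,1/4]$. As $t\to\infty$ and $\varepsilon\to0$ at arbitrary relative rates,*
$$n^*(d,t,\varepsilon,\alpha,\beta)=(2\pi+o(1))\,\frac{t\ln(t/\alpha)}{\varepsilon^2},$$
*uniformly in $d\ge t$ and $\alpha\in(0,1/4]$. SPADE attains this bound, as does its sampled version run with $\alpha/2$ and $\beta/4$. For each $d$, the lower bound holds for a single binary classifier with the 0–1 loss.*

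The lower bound covers all procedures, so no other way of attributing drift improves on Shapley values even in the leading constant. Maximizing over contexts one feature at a time is far from optimal.

**Proposition 5.3.** *Run TRIPODD with the exact maximum over subsets, and with thresholds computed from at most $2^d$ random splits of the pooled sample. There is an absolute $c_0>0$ such that, for all large $d$, all $\varepsilon\le1/2$ and all $n\le c_0d^3/\varepsilon^2$, it fails to succeed on some instance.*

## 6 Discussion and Analysis

**Effect of $t$.** The bound $t$ need not be known. Run SPADE with $t_j=\lceil e^{\sqrt j}\rceil$ and $\alpha_j=\alpha/(j(j+1))$, up to the first $t_j\ge d$, and take the union of the outputs. The expected number of false flags is at most $\alpha$, and taking a union cannot increase the residual. Since $t_{j+1}/t_j\to1$ and $\ln(j(j+1))=o(\ln t_j)$, the constant $2\pi$ is unchanged.

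**Effect of Model Class.** The classifier that forces the constant $2\pi$ is a lookup table. With blocks of size $r=1$, however, the construction in the Appendix uses only Boolean games that depend on at most one feature. These arise from $h(\boldsymbol x)=\mathbf 1\{\sum_kx_k>1/2\}$ on inputs that are zero or one-hot. So Theorem 5.1 holds for this linear classifier, as does the lower bound of Theorem 5.2 with $4$ in place of $2\pi$.

**Time Complexity.** For fixed $\beta$, the sampled version makes $O(t4^t+d^2b)$ model evaluations per pair of samples.

Exponential dependence on $t$ is unavoidable when $h$ can only be queried. Take $d=t$, $\varepsilon<1$, $y=0$ and the 0–1 loss. Let $\boldsymbol x=(2,\dots,2)$ under $p$ and $\boldsymbol x=(1,\dots,1)$ under $q$. If $h\equiv0$, a successful procedure outputs $\emptyset$ with probability at least $3/4$. If $h$ is the indicator of one nonzero point of $\{0,1\}^t$, it does so with probability at most $1/4$. Hence, when $h\equiv0$, it queries each of these $2^t-1$ points with probability at least $1/2$.

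A visible rise in risk is cheaper to handle. With the single contrast $(\emptyset,[d])$ and sampled orders, SPADE runs in polynomial time. The same proofs show that it flags a feature with probability at least $1-3\beta$ once $g([d])-g(\emptyset)$ exceeds $\varepsilon_n+O(\sqrt{t/n})$.

## 7 Conclusions

Explaining a drift in $t$ features takes $(2\pi+o(1))\,t\ln(t/\alpha)/\varepsilon^2$ samples per window. This covers joint effects of every order, and features that did not drift add nothing to the cost. The results are worst-case statements about i.i.d. windows and the masked risks of [1], and they make no causal claim. We report no experiments, and the lower-order terms of $\varepsilon_n$ matter at moderate $t$. An unknown change point and the exact constant for a given model are natural next questions.

## 8 Appendix

Auxiliary symbols are local to each proof.

### Proof of Theorem 4.2

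**Lemma A.1.** *Let $\theta_1,\dots,\theta_d$ be real numbers with sum zero. Put $V=\frac12\sum_k\theta_k^2$ and $P(\tau)=\prod_k(1-\tau+\tau e^{\mathrm i\theta_k})$. Then*
$$I:=\operatorname{Re}\int_0^{1/2}\frac{1-P(\tau)}{\tau(1-\tau)}\,d\tau\ \le\ \int_0^{1/2}\frac{1-e^{-V\tau(1-\tau)}}{\tau(1-\tau)}\,d\tau .$$

*Proof.* If $P$ is constant then $I=0$, so assume it is not. The substitution $z=\tau/(1-\tau)$ maps $\Omega=\{\operatorname{Re}\tau<1/2\}$ onto the unit disc. It has $|z|=1$ on $\partial\Omega$, and $dz/z=d\tau/(\tau(1-\tau))$. On $\Omega$ we have $P=e^{-\Lambda}$, where, with principal logarithms,
$$\Lambda=\sum_k\big[\log(1+z)-\log(1+ze^{\mathrm i\theta_k})\big].$$

**A bound on a primitive.** Apply Taylor's formula with integral remainder to $\theta\mapsto\log(1+ze^{\mathrm i\theta})$. The linear terms cancel in the sum over $k$, leaving
$$\Lambda=\sum_k\theta_k^2\int_0^1(1-s)\frac{ze^{\mathrm is\theta_k}}{(1+ze^{\mathrm is\theta_k})^2}\,ds .$$
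Hence $\Phi(z):=\int_0^z\Lambda\,dz/z$ equals
$$\sum_k\theta_k^2\int_0^1(1-s)\frac{ze^{\mathrm is\theta_k}}{1+ze^{\mathrm is\theta_k}}\,ds .$$
Since $\operatorname{Re}\frac{w}{1+w}\le\frac{|w|}{1+|w|}$ for $|w|<1$, we get
$$\operatorname{Re}\Phi(z)\le\frac{V|z|}{1+|z|}.\tag{1}$$

**A path on which $P$ is positive.** The zeros $\tau_j$ of $P$, listed with multiplicity, lie on $\partial\Omega$. So $d\Lambda/d\tau=\sum_j(\tau_j-\tau)^{-1}$ has positive real part on $\Omega$. Let $\tau(u)$, for $0\le u<u^*\le\infty$, be the maximal solution in $\Omega$ of
$$\tau'(u)=(d\Lambda/d\tau)^{-1},\qquad\tau(0)=0.$$
Along this path $\Lambda=u$ and $P=e^{-u}$.

The path is bounded because $|P|\le1$ on it. Its cluster set as $u\to u^*$ is connected and lies in the finite set $P^{-1}(e^{-u^*})$, so it is a single point $\tau^*$. This point lies on $\partial\Omega$: by maximality if $u^*<\infty$, and because it is a zero of $P$ if $u^*=\infty$.

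Put $\rho(u)=-\ln|z(\tau(u))|$ on $(0,u^*)$ and $\rho(u)=0$ for $u\ge u^*$. Then $\rho$ is positive and smooth on $(0,u^*)$, tends to $0$ at $u^*$, and equals $\ln(1/u)+O(1)$ near $0$. Let $H(u)=\int_0^u\rho$.

**Moving the integral to the path.** The integrand of $I$ is a polynomial, since $P(0)=P(1)=1$. It is real on $\partial\Omega$, where $1-\tau=\bar\tau$ and $P(\tau)=\prod_k2\operatorname{Re}(\tau e^{\mathrm i\theta_k/2})$. The vertical segment from $\tau^*$ to $1/2$ therefore contributes nothing to the real part of the integral. On the path, $\operatorname{Re}(dz/z)=-\rho'(u)\,du$. Integration by parts and Tonelli's theorem give
$$I=-\int_0^{u^*}(1-e^{-u})\rho'(u)\,du=\int_0^\infty e^{-u}\rho(u)\,du=\int_0^\infty e^{-u}H(u)\,du.\tag{2}$$
In the same way, $\operatorname{Re}\Phi=-\int_0^us\rho'(s)\,ds=H(u)-u\rho(u)$ on the path. So (1) reads
$$H(u)-u\rho(u)\le\frac{V}{1+e^{\rho(u)}}\qquad(0<u<u^*).\tag{3}$$

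**Comparison with the Gaussian.** Fix $y>0$. The function $H(u)-yu$ has derivative $\rho(u)-y$, which is positive near $0$ and negative near and beyond $u^*$. Its maximum on $[0,\infty)$ is thus attained in $(0,u^*)$, at a point where $\rho=y$. By (3),
$$H(u)\le yu+\frac{V}{1+e^y}\qquad\text{for all }u\ge0 .$$
This extends to $y=0$ by continuity.

The function $\Lambda_0(s)=Ve^s/(1+e^s)^2$ decreases on $[0,\infty)$, and $\int_y^\infty\Lambda_0=V/(1+e^y)$. Given $u>0$, choose $y$ with $\Lambda_0(y)=u$, or $y=0$ if $\Lambda_0(0)\le u$. This gives $H(u)\le\int_0^\infty\min(u,\Lambda_0(s))\,ds$. Insert this in (2) and use $\int_0^\infty e^{-u}\min(u,x)\,du=1-e^{-x}$ to obtain
$$I\le\int_0^\infty\big(1-e^{-\Lambda_0(s)}\big)\,ds .$$
Under $z=e^{-s}$ we have $\Lambda_0=V\tau(1-\tau)$, so this is the claimed bound. ∎

**The inequality.** Put $f=2v-1$, so that $|f|\le1$ and $\phi(f)=2\phi(v)$. It suffices to prove $\langle a,\phi(f)\rangle\le\sqrt{2\pi}\,\|a\|$ for every $a\in\mathbb R^d$.

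We may assume $\sum_ka_k=0$. Otherwise, add $m$ dummy players, each with coefficient $-\sum_ka_k/m$. This leaves $\langle a,\phi(f)\rangle$ unchanged and increases $\|a\|^2$ by $(\sum_ka_k)^2/m$, which tends to zero as $m\to\infty$.

Under $\mathbb E_\tau$, let $S$ contain each player independently with probability $\tau$. Generating the random order by independent uniform arrival times gives Owen's formula
$$\phi_k(f)=\int_0^1\mathbb E_\tau\big[f(S\cup\{k\})-f(S\setminus\{k\})\big]d\tau=\int_0^1\frac{\mathbb E_\tau[f(S)(\mathbf 1_{k\in S}-\tau)]}{\tau(1-\tau)}\,d\tau .$$
Write $a(S)=\sum_{k\in S}a_k$. Since $a([d]\setminus S)=-a(S)$,
$$\langle a,\phi(f)\rangle=\int_0^1\frac{\mathbb E_\tau[f(S)a(S)]}{\tau(1-\tau)}\,d\tau\le2\int_0^{1/2}\frac{\mathbb E_\tau|a(S)|}{\tau(1-\tau)}\,d\tau.\tag{4}$$

Substitute $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ and exchange the nonnegative integrals. The characteristic function $\mathbb E_\tau e^{\mathrm i\omega a(S)}$ is $P(\tau)$ with $\theta_k=\omega a_k$. For each $\omega$, Lemma A.1 lets us replace it by the characteristic function of a centered normal variable with variance $\tau(1-\tau)\|a\|^2$. Hence (4) is at most
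$$2\int_0^{1/2}\frac{\sqrt{2/\pi}\,\|a\|}{\sqrt{\tau(1-\tau)}}\,d\tau=\sqrt{2\pi}\,\|a\| .$$

**Sharpness.** For even $d$, take $a_k=(-1)^k/\sqrt d$ and $f(S)=\operatorname{sign}a(S)$. Then $\|a\|=1$ and (4) is an equality. The central limit theorem and Fatou's lemma give $\liminf_d\|\phi(f)\|\ge\sqrt{2\pi}$. ∎

### Proof of Theorems 4.3 and 4.4

Write $\mathbb E_i$ for expectation given everything before round $i$, and $W_k$ for the final wealth. All entries of $X_i,X_i'$ lie in $[-1,1]$. Theorem 4.2 and convexity give $\|X_i\|^2,\|X_i'\|^2\le\pi/2$.

For $|x|\le\lambda$ we have $\ln(1+x)\ge x-x^2/(2(1-\lambda))$. Since $\lambda/(1-\lambda)=\theta$, every $Q\subseteq[d]$ satisfies
$$\sum_{k\in Q}\ln W_k\ \ge\ \lambda\sum_{i=1}^n\sum_{k\in Q}(X'_{i,k}-X_{i,k})-\frac{\lambda\theta\pi n}{2}.\tag{5}$$
By linearity,
$$\mathbb E_i[X_i'-X_i]=\sum_cw_i(c)\,\phi(g^{c,A_{i-1}}).\tag{6}$$

**False flags.** A feature $k\notin T$ is a dummy of every $g^{c,A}$. By (6), $X_{i,k}$ and $X'_{i,k}$ have the same conditional mean, say $\mu$. They are conditionally independent, so the wealth multiplier has conditional mean $1-\lambda^2\mu^2\le1$. Thus $\mathbb EW_k\le1$.

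Let $\Psi(w)=w-1-\ln w\ge0$. Taking expectations in (5) with $Q=[d]\setminus T$ gives
$$\mathbb E\sum_{k\notin T}\Psi(W_k)\le-\mathbb E\sum_{k\notin T}\ln W_k\le\frac{\theta^2\pi n}{2}=tb .$$
A flagged feature ends with $W_k\ge e^b/4=2+2tb/\alpha$. Since $\Psi(w)\ge w/2-\ln2$, it has $\Psi(W_k)\ge tb/\alpha$. This proves Theorem 4.3.

**Total evidence.** We use Hoeffding's lemma [19]: if $Y$ lies in an interval of length $l$, then $\ln\mathbb Ee^{s(Y-\mathbb EY)}\le s^2l^2/8$ for all real $s$. For an adapted sequence of such variables and $s,x>0$, it implies
$$\mathbb P\Big(\sum_i(\mathbb E_iY_i-Y_i)>\frac{sl^2n}{8}+\frac xs\Big)\le e^{-x}.\tag{7}$$

Put $\bar g_i=\sum_cw_i(c)\Delta_{c,A_{i-1}}(g)$ and $Y_i=\sum_{k\in T}(X'_{i,k}-X_{i,k})$. By (6) and efficiency, $\mathbb E_iY_i=\bar g_i$. By Cauchy–Schwarz, $|Y_i|\le\sqrt{2\pi t}$. Optimizing $s$ in (7) shows that, with probability at least $1-\beta/2$,
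$$\sum_iY_i\ge\sum_i\bar g_i-\sqrt{4\pi tn\ln(2/\beta)} .$$
A round multiplies a wealth by less than $4$, and flagged wealths are frozen. So $W_k\le e^b$, and the left side of (5) with $Q=T$ is at most $tb$. Dividing by $\lambda n$ and using $1/\lambda=1+1/\theta$ gives
$$\frac1n\sum_i\bar g_i\le\sqrt{\frac{2\pi tb}{n}}+\frac{tb}{n}+\sqrt{\frac{4\pi t\ln(2/\beta)}{n}}.\tag{8}$$

**Finding the contrast.** Call two contrasts equivalent if they have the same $U\cap T$ and the same $D\cap T$. They then have the same $\Delta_{c,A}(g)$ for every $A$. Each class that meets $\mathcal C$ makes up at least an $e^{-K}$ fraction of it, so at most $e^K$ classes meet $\mathcal C$.

Let $\nu$ be uniform on the entries of $\mathcal C$ equivalent to $c$. Since $|r_i|\le2$, Jensen's inequality and Hoeffding's lemma give
$$-K+\eta\sum_i\langle\nu,r_i\rangle\le\ln\big\langle w_1,e^{\eta\sum_ir_i}\big\rangle=\sum_i\ln\langle w_i,e^{\eta r_i}\rangle\le\eta\sum_i\langle w_i,r_i\rangle+2\eta^2n .$$
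The variable $\langle\nu-w_i,r_i\rangle$ lies in $[-4,4]$ and has conditional mean $\Delta_{c,A_{i-1}}(g)-\bar g_i$. Apply (7) to each class with $s=\eta$ and $x=K+\ln(2/\beta)$. With probability at least $1-\beta/2$, every $c\in\mathcal C$ satisfies
$$\frac1n\sum_i\big(\Delta_{c,A_{i-1}}(g)-\bar g_i\big)\le\frac{2K+\ln(2/\beta)}{\eta n}+10\eta=\sqrt{\frac{40(2K+\ln(2/\beta))}{n}} .$$
Adding (8) proves the first claim of Theorem 4.4.

For the second claim, it is enough that $\mathcal C$ meets every class. Let $S,S'$ attain $\operatorname{res}(\widehat T)$, and take $c=(S,S\triangle S')$. The set $S\triangle S'$ avoids $\widehat T$, and hence every $A_i$. So $\Delta_{c,A_{i-1}}(g)=\operatorname{res}(\widehat T)$ in every round. Apply the first claim to an equivalent entry of $\mathcal C$. ∎

### Proof of Proposition 4.5

If $|T|\le t$, the random list misses some class with probability at most $4^te^{-|\mathcal C|/4^t}\le\beta$. Condition on the list.

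Write the sampled vectors as $X_i+e_i$ and $X_i'+e_i'$. They are conditionally independent, have entries in $[-1,1]$, and vanish on $A_{i-1}$. Given the past and the current samples, each error has mean zero and mean squared norm at most $d/R\le\beta/b$. The sampled vectors therefore have mean squared norm at most $\pi/2+\beta/b\le\pi$. The proof of Theorem 4.3 needs the norm bound only in expectation, so it gives $2\alpha$.

By the Markov and Chebyshev inequalities, with probability at least $1-2\beta$,
$$\sum_i(\|e_i\|^2+\|e_i'\|^2)\le\frac{2n}{b}\qquad\text{and}\qquad\Big|\sum_i\sum_{k\in T}(e'_{i,k}-e_{i,k})\Big|\le\sqrt{\frac{2nt}{b}} .$$
In (5) with $Q=T$, the first bound multiplies the last term by $1+O(b^{-1/2})$. The second changes the double sum by $O(\sqrt{nt})$. Each adds $O(\sqrt{t/n})$ to (8), and the rest of the proof is unchanged. ∎

### Proof of Theorems 5.1 and 5.2

**Upper bound.** Fix $\zeta>0$ and take $n=\lceil(1+\zeta)2\pi tb/\varepsilon^2\rceil$. For either version of SPADE, $K=O_\beta(t)$. The bound on the residual is then at most
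$$\varepsilon\big((1+\zeta)^{-1/2}+O(\varepsilon)+O_\beta(b^{-1/2})\big),$$
which is eventually below $\varepsilon$. Also $b=(1+o(1))\ln(t/\alpha)$ uniformly in $\alpha$. Let $\zeta\to0$.

For the lower bounds, we turn a game with a large Shapley norm into noise that hides which features drifted.

**One block.** Let $f$ be a game on $r$ players with $|f|\le1$ and $\kappa=\|\phi(f)\|^2>0$. Let $\xi$ be $f$ with a uniformly random relabelling of the players and an independent uniform sign. Then
$$\mathbb E\xi=0,\qquad\mathbb E\phi_k(\xi)=0,\qquad\mathbb E\phi_k(\xi)^2=\kappa/r,\qquad|\phi_k(\xi)|\le2 .$$
Define the game $u_k=\mathbb E[\phi_k(\xi)\,\xi]$. By symmetry, $u_k(S\cup\{k\})-u_k(S)$ for $k\notin S$ depends only on $|S|$, and not on $k$. So there is a game $G$, depending only on $|S|$ and with $G(\emptyset)=0$, such that each $k$ is a dummy of $G-u_k/\kappa$. It follows that $\phi_k(G)=\phi_k(u_k)/\kappa=1/r$. Efficiency gives $G([r])=1$.

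Let $M=\max|G|$. Take $\delta\in(0,1/M)$ small enough that $\gamma:=\delta/(\kappa(1-M\delta))<1/2$, and put
$$F=\delta G+(1-M\delta)\xi .$$
Then $|F|\le1$ and $\mathbb EF=\delta G$. If the law of $\xi$ is reweighted by the density $1-\gamma\phi_k(\xi)$, the mean of $F$ becomes $\delta(G-u_k/\kappa)$, in which $k$ is a dummy.

**Many blocks.** Choose $J=\lfloor t/r\rfloor$ disjoint blocks of $r$ features in $[d]$. Call a subset $N$ of their union *admissible* if it has at most one feature in each block. Call a block *free* if it avoids $N$.

Under the law $P_N$, pick a uniform block $j$ and draw $\xi$ on it. Use the density $1-\gamma\phi_k(\xi)$ if the block contains some $k\in N$, and the original law otherwise. Regard $F$ as a game on $[d]$ that ignores all features outside block $j$, and call its mean $g_N$. Every feature in $N$ or outside the blocks is a dummy of $g_N$. In particular, $g_N$ has at most $t$ non-dummies.

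**Realization by a classifier.** List the Boolean games on $[d]$ as $v_1,v_2,\dots$, and put
$$\boldsymbol x_l=(l,\dots,l),\qquad y_l=v_l(\emptyset),\qquad h(\boldsymbol x_l\odot S)=v_l(S)\oplus v_l(\emptyset),$$
with $h=0$ elsewhere. This is consistent, because masked inputs coincide only at the origin, where $h=0$. Under the 0–1 loss, the sample $(\boldsymbol x_l,y_l)$ has game $v_l$.

To sample from $q$, draw $F$ under $P_N$ and an independent uniform $Z\in[0,1]$. Output the sample whose game is $S\mapsto\mathbf 1\{Z\le(1+F(S))/2\}$. For $p$, use $1-F$ in place of $1+F$. The drift is then $g_N$. Both windows are obtained from $2n$ independent draws of $(j,\xi)$ by a randomization that does not depend on $N$. We may therefore give the procedure these draws.

**Changing one feature.** Fix $0\le m<J$. Choose $N$ uniformly among admissible sets of size $m$, and $k$ uniformly among the $r(J-m)$ features in free blocks. Consider the event
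$$\mathcal E=\{\widehat T\cap(N\cup\{k\})=\{k\}\}.$$
Let $a$ and $a'$ be its probabilities, averaged over $(N,k)$, when the data come from $P_N$ and from $P_{N\cup\{k\}}$ respectively.

Given the set $N\cup\{k\}$, the feature $k$ is uniform in it. The corresponding $m+1$ events are disjoint, and each entails a false flag under $P_{N\cup\{k\}}$. Hence $a'\le\alpha/(m+1)$.

Let $\mathcal L$ be the likelihood ratio of $P_N$ to $P_{N\cup\{k\}}$ on the $2n$ draws. For $s>0$, Taylor's theorem and $\mathbb E\phi_k(\xi)=0$ give
$$\mathbb E_N\mathcal L^s=\Big(1+\frac{\mathbb E(1-\gamma\phi_k(\xi))^{-s}-1}{J}\Big)^{2n}\le e^{s(1+s)I_s},\qquad I_s:=\frac{n\gamma^2\kappa}{Jr(1-2\gamma)^{s+2}} .$$
Hölder's inequality gives $a^{1+s}\le(a')^se^{s(1+s)I_s}$. Therefore
$$I_s\ \ge\ \frac1{1+s}\ln\frac{m+1}{\alpha}-\frac1s\ln\frac1a.\tag{9}$$

**Lower bound in Theorem 5.2.** Fix $\zeta\in(0,1/4)$. By the sharpness in Theorem 4.2, fix $r$ and $f$ with $\kappa\ge2\pi-\zeta$. Take $m=\lfloor\zeta J\rfloor$, $\delta=\varepsilon/(1-2\zeta)$ and $s=\zeta$.

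If $\widehat T$ avoids $j_0$ free blocks, comparing their union with $\emptyset$ gives $\operatorname{res}(\widehat T)\ge j_0\delta/J$. So $\operatorname{res}(\widehat T)\le\varepsilon$ forces $\widehat T$ to meet at least $J-m-(1-2\zeta)J\ge\zeta J$ free blocks. With probability at least $1-\alpha-\beta\ge1/2$, a successful procedure does this and also avoids $N$. Thus $a\ge\zeta/(2r)$, and (9) becomes
$$(1+o(1))\frac{n\varepsilon^2}{(1-2\zeta)^2\kappa t}\ \ge\ \frac1{1+\zeta}\ln\frac{\zeta J}{\alpha}-\frac1\zeta\ln\frac{2r}{\zeta}=\frac{1-o(1)}{1+\zeta}\ln\frac t\alpha .$$
The error terms are uniform in $d$ and $\alpha$. Letting $\zeta\to0$ completes the proof.

**Theorem 5.1.** Take $r=1$, $f(\emptyset)=-1$ and $f(\{1\})=1$. Then $\kappa=4$, $M=1$, $J=t$ and $G-u_1/\kappa\equiv1/2$. With $m=\lfloor t/2\rfloor$ and $\delta=2\varepsilon$, we have $g_N(\emptyset)\ge0$ and $g_N([d])-g_N(\emptyset)=\delta(t-m)/t\ge\varepsilon$.

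Under $P_N$, the output is therefore a nonempty set of free features with probability at least $1/2$. So $a\ge1/(2(t-m))$. With $\alpha=1/4$ we also have $(m+1)/\alpha\ge4(t-m)$. For $s=2\log_2(2t)$, (9) yields
$$I_s\ge\frac{s\ln2-\ln(2(t-m))}{s(1+s)}\ge\frac{\ln2}{2(1+s)} .$$
If $c_0$ is small, then $\gamma\le\varepsilon$ and $(1-2\gamma)^{s+2}\ge1/2$. So $I_s\le8n\varepsilon^2/t$, and the theorem follows. ∎

### Proof of Proposition 5.3

Any finite family of $[0,1]$-valued games that vanish at $\emptyset$ is realized as above, using $y=0$, the absolute loss and $h(\boldsymbol x_l\odot S)=v_l(S)$.

In the first instance $p=q$. A sample's game consists of independent fair bits on the sets with $1\le|S|\le d/2$, and is zero elsewhere. In the second instance, add
$$g(S)=2\varepsilon\max(4|S|/d-3,\,0)$$
to every game drawn from $q$. Then $\operatorname{res}(\emptyset)=2\varepsilon$. Couple the two instances by using the same bits and the same splits.

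Fix a feature $k$ and a split of the $2n$ samples into two windows. Up to the factor $n$, TRIPODD's statistic is the maximum, over $S\not\ni k$, of the absolute difference between the window means of $v(S)-v(S\cup\{k\})$. Terms with $|S|+1\le3d/4$ agree in the two instances. For $d\ge4$, the other terms involve no bits and are at most $8\varepsilon/d$ in both.

For large $d$, at least $2^d/8$ sets $S\not\ni k$ have $1\le|S|\le d/2-1$. Their terms are independent, and each is the absolute value of a sum of $4n$ independent signs, divided by $2n$. By Stirling's formula, there are absolute constants $c_1,C_1>0$ such that a sum of $m$ independent signs is at least $x$ with probability at least $c_1e^{-C_1x^2/m}$, for $0\le x\le m/8$.

Take $m=4n$ and $x=32n\varepsilon/d$, so that $x^2/m\le256c_0d$. For small $c_0$ and large $d$, each of these terms exceeds $8\varepsilon/d$ with probability at least $2^{-d/2}$. The two statistics therefore agree except with probability $\exp(-2^{d/2}/8)$.

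Take a union bound over the $d$ features and the at most $2^d+1$ splits, including the original one. The two outputs agree with probability $1-o(1)$. Success would require the output to be empty with probability at least $3/4$ in the first instance and at most $1/4$ in the second, which is impossible. ∎
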